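\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\begin{document}

\title{Entanglement statistics in non-ideal cavities from a shifted random plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short derivation of the distributions of concurrence $\C$ and squared norm $\N$
found by Villamaina and Vivo for a chaotic quantum dot with broken time-reversal invariance
and two double-channel leads, one ideal and one of opacity $\gamma<1$. As far as the
concurrence is concerned, the barrier just adds a constant matrix to a random orthonormal
frame in $\mathbb{C}^4$. Polar coordinates then show that the plane spanned by the shifted
frame has a density which is polynomial in $\gamma$. The joint distribution of $\C$ and $\N$
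and all the coefficients of the distribution of $\C$ follow by hand, without the hypergeometric
formula of Vidal and Kanzieper. We also prove that, when a minimal norm is required, the local
stability of the ideal lead changes at exactly one threshold.
\end{abstract}

\maketitle

Two electrons need not interact in order to become entangled: Fermi statistics and elastic
scattering are enough. This makes mesoscopic conductors natural sources of entanglement.
In the device proposed by Beenakker \emph{et al.}~\cite{BKMY}, the scatterer is a chaotic
quantum dot with two channels on each side, and the exit channels of a reflected and of a
transmitted electron form a pair of qubits. The concurrence $\C$ of this state and its squared
norm $\N$ vary strongly from one sample to another. For ideal leads, the distribution of $\C$
was obtained by Gopar and Frustaglia~\cite{GF}, and the joint distribution of $\C$ and $\N$ by
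Rodr\'iguez-P\'erez and Novaes~\cite{RN}.

Tunnel barriers were first treated numerically~\cite{AS}. Villamaina and Vivo~\cite{VV} then
solved the case of one non-ideal lead and broken time-reversal invariance, and discovered that
the density of $\C$ is a polynomial of degree eight in the opacity $\gamma$. They start from the
density of reflection eigenvalues of Vidal and Kanzieper~\cite{VK}, a determinant of
hypergeometric functions obtained by expanding the Poisson kernel in Schur functions.
A confluent limit and a nonlinear substitution reveal the polynomial, whose coefficients are
then integrated one at a time. The eigenvalue density has since been rederived for equal
opacities~\cite{K}, and extended to all three Dyson classes by Jarosz, Vidal and
Kanzieper~\cite{JVK}, who also found the time-reversal invariant counterpart of the concurrence
distribution (see~\cite{FS} for a recent review). These derivations also pass through
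hypergeometric functions, because they average a \emph{negative} power of a determinant over
the unitary group.

In this Letter we prove the formulas of Ref.~\cite{VV} without computing that average.
We show that the barrier acts as a translation followed by a rescaling which leaves $\C$
unchanged. The translation produces a \emph{positive} power of a $2\times2$ determinant, so the
polynomial is present from the start. The distributions require only two standard facts:
the Jacobian of the matrix polar decomposition, and the eigenvalue density of an ideal cavity.

The setting is that of Ref.~\cite{VV}. Fix $0\le\gamma<1$ and write $g=\gamma^2$ throughout.
The scattering matrix is
\begin{equation}\label{model}
\mathcal S=\begin{pmatrix}r&t'\\ t&r'\end{pmatrix}
=\mathcal R+\mathcal T(1-\mathcal S_0\mathcal R)^{-1}\mathcal S_0\mathcal T ,
\end{equation}
where $\mathcal S_0$ is Haar distributed in $U(4)$,
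$\mathcal R=\mathrm{diag}(\ii\gamma,\ii\gamma,0,0)$ and
$\mathcal T=\mathrm{diag}(\sqrt{1-g},\sqrt{1-g},1,1)$. This is the usual realization of the
Poisson kernel~\cite{Br,AS}. In terms of the eigenvalues $\tau_1,\tau_2$ of $t^\dagger t$,
taken in random order,
\begin{equation}\label{defs}
\N=\tau_1+\tau_2-2\tau_1\tau_2,\qquad
\C=\frac{2\sqrt{\tau_1(1-\tau_1)\tau_2(1-\tau_2)}}{\N}.
\end{equation}
We abbreviate $s=\sqrt{1-\C^2}$ and $L=\operatorname{arctanh}s$, and define
\begin{gather}
Q(A,M,B)=A^2+B^2+2M(A+B)+\tfrac13(M^2+26AB),\label{Q}\\
\rho(\N,\sigma)=\frac{(1-g)^8\,Q(1,e_1,e_2)}{(1-e_1+e_2)^6},\qquad
e_1=g(1-\sigma),\quad e_2=\tfrac12g^2(1-\N-\sigma).\label{rho}
\end{gather}

\emph{The main result} consists of the following two formulas, valid for every
$0\le\gamma<1$. First, the joint density of concurrence and squared norm is
\begin{equation}\label{joint}
P_\gamma(\C,\N)=\frac{6s\,\C\N^3}{\sigma}\big[\rho(\N,\sigma)+\rho(\N,-\sigma)\big],
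\qquad \sigma=\sqrt{1-2\N+s^2\N^2},
\end{equation}
for $0<\C<1$ and $0<\N<1/(1+\C)$, and is zero elsewhere. In Ref.~\cite{VV} the explicit form
of this function is left to a computer algebra notebook. Second, the density of the concurrence is
\begin{equation}\label{marginal}
P_\gamma(\C)=c_0+c_4\gamma^4+c_6\gamma^6+c_8\gamma^8 ,
\end{equation}
with
\begin{align}
c_0&=\frac{2\C}{s^6}\big[3(2+3\C^2)L-(11+4\C^2)s\big],\label{c0}\\
c_4=-2c_6&=\frac{4\C}{3s^8}\big[(62+221\C^2+32\C^4)s-3(8+64\C^2+33\C^4)L\big],\\
c_8&=\frac{\C}{6s^{10}}\big[3(8+236\C^2+554\C^4+147\C^6)L
-(80+1212\C^2+1431\C^4+112\C^6)s\big].\label{c8}
\end{align}
These are the coefficients of Ref.~\cite{VV}, where the logarithm equals $-4L$ and the
inverse hyperbolic tangent equals $-2L$.

Let us describe the mechanism. The first two columns of $\mathcal S_0$ form a uniformly
distributed orthonormal frame $\Psi$ in $\mathbb C^4$. The concurrence depends only on the plane
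spanned by $\Psi+D$, where $D$ is the constant matrix formed by the first two columns of
$\mathcal R$. We are therefore looking at a matrix ``sphere'' from a point other than its
center, and asking for the distribution of the direction. For an ordinary sphere this is the
classical solid-angle calculation, used for instance in~\cite{SH} to sample Poisson kernels.
For frames the distance is replaced by a determinant, and the density of the plane is
\begin{equation}\label{W}
W=\av{\Big|\det\Big(\sqrt{1-\gamma^2x}+\gamma\,U\sqrt{1-x}\,\Big)\Big|^4}_U .
\end{equation}
Here $U$ is Haar distributed in $U(2)$, and the diagonal matrix $x$ contains the transmission
eigenvalues of the plane. The degree eight in~\eqref{marginal} is that of the fourth power
of a $2\times2$ determinant. One integration by parts then removes the term in $\gamma^2$
and gives $c_4=-2c_6$.

We also recover the two averages computed in Ref.~\cite{VV},
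\begin{align}
\overline\C&=\frac{\pi(21\pi-64)}{16}+\frac{\pi(327\pi-1024)}{96}(2\gamma^4-\gamma^6)
+\frac{\pi(9129\pi-28672)}{3072}\gamma^8,\label{avC}\\
\overline\N&=\frac{2(g-1)}{g^3}\big[4(1-g)^2\ln(1-g)+g(g^2-6g+4)\big]
=\frac23-\sum_{m\ge2}\frac{48\,g^m}{m(m+1)(m+2)(m+3)}.\label{avN}
\end{align}
The three constants in~\eqref{avC} are positive, so $\overline\C$ increases with the opacity,
whereas $\overline\N$ decreases to zero. The competition between them is measured by the
constrained average $G(\gamma,\N_0)=\av{\C\,\Theta(\N-\N_0)}$, where $\Theta$ is the step
function. We prove that there is a single threshold $\N_0^\star\in(0,1)$ with the following
properties. For $0<\N_0<\N_0^\star$, the point $\gamma=0$ is a strict local minimum of $G$, and
the maximum is reached at some $\gamma^\star\in(0,1)$. For $\N_0^\star<\N_0<1$, it is a strict
local maximum. By numerical evaluation of these integrals, Ref.~\cite{VV} further finds
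$\N_0^\star\simeq0.3693$, plots $\gamma^\star(\N_0)$, and observes that the local maximum is
global. We do not prove these numerical findings.

To summarize, the exact distributions for this entangler follow from translating a random
frame and passing to polar coordinates. This supplies a geometric reason for the polynomial
structure, whose origin was raised as a question in Ref.~\cite{VV}. It also identifies the
auxiliary variables introduced there as the eigenvalues of the shifted plane. The argument uses
the uniform distribution of $\Psi$, and it would be interesting to adapt it to the
time-reversal invariant cavity of Ref.~\cite{JVK}.

\section*{\Large Supplemental Material}

Section~\ref{s1} establishes the weight~\eqref{W} and evaluates it. Section~\ref{s2} completes
the proof of the main result, Eqs.~\eqref{joint}--\eqref{c8}. The consequences for the averages
and for the threshold are drawn in Section~\ref{s3}.

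\section{Probability measure on the shifted plane}\label{s1}

A \emph{frame} is a $4\times2$ complex matrix with orthonormal columns, and a \emph{plane} is
a two-dimensional subspace of $\mathbb C^4$. The \emph{eigenvalues} $x_1,x_2$ of a plane are
those of $X_2^\dagger X_2$, where $\binom{X_1}{X_2}$ is any frame spanning it. Since
$X_1^\dagger X_1=1-X_2^\dagger X_2$, the ratios $x_j/(1-x_j)$ are the squared singular values
of $X_2X_1^{-1}$ whenever $X_1$ is invertible. The matrix $X_2X_1^{-1}$ is the same for every
basis of the plane, orthonormal or not. We use two known facts.
\begin{itemize}
\item The eigenvalues of a uniformly distributed plane, which are the transmission eigenvalues
of an ideal cavity, have density $6(x_1-x_2)^2$ on $[0,1]^2$~\cite{BM}.
\item For an integrable function $F$ of a complex $m\times2$ matrix, $m\ge2$,
\begin{equation}\label{polar}
\int F(X)\,dX=\kappa_m\int_{H>0}\av{F(\Psi H^{1/2})}_\Psi(\det H)^{m-2}\,dH .
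\end{equation}
Here $\kappa_m>0$ is a constant, $H$ is $2\times2$ Hermitian, and $\Psi$ is uniform among the
$m\times2$ matrices with orthonormal columns~\cite[Prop.~1]{F}.
\end{itemize}

\subsection{The barrier as a translation}

Let $E=\binom10$ consist of the first two columns of the identity, and put
$\Psi=\mathcal S_0E=\binom{r_0}{t_0}$ and $D=\ii\gamma E$. In~\eqref{model}, use
$(1-\mathcal S_0\mathcal R)^{-1}\mathcal S_0=\mathcal S_0(1-\mathcal R\mathcal S_0)^{-1}$ and
$(1-\mathcal R\mathcal S_0)E=E(1-\ii\gamma r_0)$. This gives the familiar composition rule
\begin{equation}\label{rt}
r=(r_0+\ii\gamma)(1-\ii\gamma r_0)^{-1},\qquad t=\sqrt{1-g}\;t_0(1-\ii\gamma r_0)^{-1}.
\end{equation}
Hence, almost surely, $tr^{-1}=\sqrt{1-g}\;t_0(r_0+\ii\gamma)^{-1}$. If $x_1,x_2$ are the
eigenvalues of the plane spanned by $\Psi+D=\binom{r_0+\ii\gamma}{t_0}$, we conclude that
\begin{equation}\label{scale}
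\frac{\tau_j}{1-\tau_j}=(1-g)\frac{x_j}{1-x_j}.
\end{equation}
Now $\C=2\sqrt{z_1z_2}/(z_1+z_2)$ with $z_j=\tau_j/(1-\tau_j)$. As exploited in Ref.~\cite{VV},
a common factor in the $z_j$ is irrelevant, so $\C$ may be computed from $x$ in place of $\tau$.

\subsection{Density of the shifted plane}

Let $\Phi$ be a uniform frame. For functions of a $4\times2$ matrix we have the
Blaschke--Petkantschin formula~\cite[Prop.~4]{F}
\begin{equation}\label{BP}
\int F(Y)\,dY=\frac{\kappa_4}{\kappa_2}\av{\int F(\Phi Z)\,|\det Z|^4\,dZ}_\Phi ,
\end{equation}
with $Z$ running over $2\times2$ matrices. To check it, apply~\eqref{polar} to both sides
and note that $\Phi U$ is uniform for every unitary $U$.

Let $f$ be a continuous function on planes, regarded as a function of any basis. Let $\varphi$
be a continuous function of a Hermitian matrix, with compact support in $\{H>g\}$.
Since $X+D$ has rank two when $X^\dagger X>g$, we may consider
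\[
I=\int f(X+D)\,\varphi(X^\dagger X)\,dX .
\]
Polar coordinates for $X$ give
\begin{equation}\label{I1}
I=\kappa_4\int\varphi(H)\,(\det H)^2\av{f(\Psi H^{1/2}+D)}_\Psi dH .
\end{equation}
Alternatively, apply~\eqref{BP} to $Y=X+D=\Phi Z$, and translate $Z=Z'+\Phi^\dagger D$. Then
$X=\Phi Z'-(1-\Phi\Phi^\dagger)D$ is a sum of two matrices with orthogonal ranges, so
\[
X^\dagger X=Z'^\dagger Z'+K,\qquad K=D^\dagger(1-\Phi\Phi^\dagger)D,\qquad 0\le K\le g .
\]
Write $Z'=U(H-K)^{1/2}$. For $m=2$ there is no determinant in~\eqref{polar}, and we get
\begin{equation}\label{I2}
I=\kappa_4\int\varphi(H)\av{f(\Phi)\,\big|\det\big(U(H-K)^{1/2}+\Phi^\dagger D\big)\big|^4}_{\Phi,U}dH .
\end{equation}
The factors multiplying $\varphi$ in~\eqref{I1} and~\eqref{I2} are continuous on $\{H>g\}$, and
$\varphi$ is arbitrary, so they coincide. At $H=1$ this reads
\[
\av{f(\Psi+D)}_\Psi=\av{f(\Phi)\,W}_\Phi,\qquad
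W=\av{\big|\det\big(U(1-K)^{1/2}+\Phi^\dagger D\big)\big|^4}_U .
\]
Let $V_1\sqrt{1-x}\,V_2$ be a singular value decomposition of the upper block of $\Phi$. Then
$K=gV_1xV_1^\dagger$ and $\Phi^\dagger D=\ii\gamma V_2^\dagger\sqrt{1-x}\,V_1^\dagger$.
Absorbing the unitary factors into $U$ turns $W$ into~\eqref{W}. Thus the pair $x$
in~\eqref{scale} has density
\begin{equation}\label{Px}
6(x_1-x_2)^2\,W .
\end{equation}

To evaluate $W$, set
\[
a_j=1-gx_j,\quad b_j=g(1-x_j),\qquad A=a_1a_2,\quad B=b_1b_2,\quad M=a_1b_2+a_2b_1 .
\]
Write $U=\zeta V$, with $\zeta$ a uniform phase and $V$ an independent Haar element of $SU(2)$.
The entry $\alpha=V_{11}$ has uniform phase, and $|\alpha|^2$ is independent of it and uniform on
$[0,1]$. The determinant in~\eqref{W} is $\sqrt A+w\zeta+\sqrt B\,\zeta^2$, where
$w=\alpha\sqrt{a_2b_1}+\bar\alpha\sqrt{a_1b_2}$ satisfies
\[
\av{|w|^2}=\tfrac12M,\qquad \av{w^2}=\sqrt{AB},\qquad \av{|w|^4}=\tfrac13(M^2+2AB).
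\]
Parseval's identity in $\zeta$, applied to the square of the determinant, yields
\begin{equation}\label{WQ}
W=A^2+B^2+4(A+B)\av{|w|^2}+\av{\big|w^2+2\sqrt{AB}\big|^2}=Q(A,M,B).
\end{equation}

\section{Distributions of concurrence and squared norm}\label{s2}

One system of coordinates serves for both distributions. For any pair $x\in(0,1)^2$ write
$x_{1,2}/(1-x_{1,2})=e^{v\pm u}$. Its concurrence is $\C=1/\cosh u$, and
\begin{equation}\label{coord}
\nu:=x_1+x_2-2x_1x_2=\frac1{1+\C\cosh v},\qquad
\sigma:=x_1+x_2-1=\C\nu\sinh v,\qquad |x_1-x_2|=s\nu .
\end{equation}
We have $dx_1dx_2=\frac12\C^2\nu^2\,du\,dv$ and $|du|=d\C/(s\C)$. Adding the two signs of $u$,
the ideal measure becomes
\begin{equation}\label{ideal}
6(x_1-x_2)^2dx_1dx_2\ \longrightarrow\ 6s\,\C\,\nu^4\,d\C\,dv,\qquad 0<\C<1,\quad v\in\mathbb R .
\end{equation}
From~\eqref{coord} we also read off $\partial_v\nu=-\nu\sigma$ and
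$\partial_v\sigma=1-\nu-\sigma^2$, together with
\begin{equation}\label{parts}
\sigma^2=1-2\nu+s^2\nu^2,\qquad
\partial_v(\sigma\nu^{m-1})=\nu^{m-1}(1-\nu-m\sigma^2).
\end{equation}

\subsection{Joint distribution}

Put $k=1-g$ and $R_j=1-\tau_j$. Solving~\eqref{scale} gives $x_j=\tau_j/(1-gR_j)$, whence
\[
a_j=\frac{k}{1-gR_j},\qquad b_j=gR_ja_j,\qquad \frac{dx_j}{d\tau_j}=\frac{a_j^2}{k},\qquad
x_1-x_2=\frac Ak(\tau_1-\tau_2).
\]
With $\sigma=\tau_1+\tau_2-1$, the quantities in~\eqref{rho} are $e_1=g(R_1+R_2)$ and
$e_2=g^2R_1R_2$. Therefore $W=A^2Q(1,e_1,e_2)$ and $A=k^2/(1-e_1+e_2)$. By~\eqref{Px}, the
density of $\tau$ is
\[
6(\tau_1-\tau_2)^2A^6k^{-4}\,Q(1,e_1,e_2)=6(\tau_1-\tau_2)^2\rho(\N,\sigma),
\]
which is Eq.~(4) of Ref.~\cite{VV}. Now use the coordinates~\eqref{coord} for the pair $\tau$,
so that $\nu=\N$. Each $\N\in(0,1/(1+\C))$ comes from two values of $v$, with opposite $\sigma$,
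and $|dv|=d\N/(\N|\sigma|)$. Inserting this in~\eqref{ideal} proves~\eqref{joint}.

\subsection{Concurrence and its polynomial structure}

Here $\nu$ and $\sigma$ refer to the pair $x$, and $n=1-\nu$. By~\eqref{Px} and~\eqref{ideal},
\begin{equation}\label{PCint}
P_\gamma(\C)=6s\,\C\int_{-\infty}^\infty W\,\nu^4\,dv .
\end{equation}
From $x_1x_2=(n+\sigma)/2$ and $a_j-b_j=k$ we obtain
\[
A+B=k+g^2n-g\sigma,\qquad A-B=k(1-g\sigma),\qquad M=A+B-k^2 .
\]
The last relation turns~\eqref{WQ} into $3W=15(A+B)^2-8k^2(A+B)+k^4-5(A-B)^2$.
Terms odd in $\sigma$ are odd in $v$ and drop out of~\eqref{PCint}. The even part of $3W$ is
\[
15(k+g^2n)^2-8k^2(k+g^2n)+k^4-5k^2+5\sigma^2g^2(3-k^2).
\]
By~\eqref{parts} with $m=5$, we may replace $5\sigma^2$ by $n$ under the integral. So $3W$ may
be replaced by
\begin{equation}\label{Weff}
k^2(10-8k+k^2)+g^2n(3+30k-9k^2)+15g^4n^2
=3+4(2g^2-g^3)(2-3\nu)+g^4(7-21\nu+15\nu^2).
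\end{equation}
This proves~\eqref{marginal}, with
\begin{equation}\label{cJ}
c_0=12s\C J_4,\qquad c_4=-2c_6=32s\C(2J_4-3J_5),\qquad c_8=4s\C(7J_4-21J_5+15J_6),
\end{equation}
where $J_m=\int_0^\infty\nu^m\,dv$. Up to powers of $s$, these are Heine's integrals for the
Legendre functions of the second kind. The substitution $y=\tanh(v/2)$ gives $J_1=L/s$.
Integrating~\eqref{parts} over $v>0$, with $\sigma(0)=0$ and $\sigma(\infty)=1$, gives
\[
s^2J_2=J_1-1,\qquad ms^2J_{m+1}=(2m-1)J_m-(m-1)J_{m-1}\quad(m\ge2).
\]
Hence $s^3J_2=L-s$, $\,2s^5J_3=(2+\C^2)L-3s$, and
\begin{align*}
6s^7J_4&=3(2+3\C^2)L-(11+4\C^2)s,\\
24s^9J_5&=3(8+24\C^2+3\C^4)L-(50+55\C^2)s,\\
120s^{11}J_6&=15(8+40\C^2+15\C^4)L-(274+607\C^2+64\C^4)s .
\end{align*}
Substitution in~\eqref{cJ} gives~\eqref{c0}--\eqref{c8}. The main result is proved.

\section{Averages and optimal opacity}\label{s3}

\subsection{Average concurrence and squared norm}

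Let $\av{\cdot}_0$ denote the average in the ideal cavity. By~\eqref{Weff},
\[
\overline\C=\av\C_0+\tfrac43(2g^2-g^3)\av{\C(2-3\nu)}_0+\tfrac13g^4\av{\C(7-21\nu+15\nu^2)}_0 .
\]
The ideal value is $\av\C_0=21\pi^2/16-4\pi$~\cite[Eq.~(16)]{GF}. In the variables
$y_j=2x_j-1$ the ideal density is $\frac38(y_1-y_2)^2$, while $\nu=\frac12(1-y_1y_2)$ and
$\C\nu=\frac12\prod_j(1-y_j^2)^{1/2}$. The zeroth and second moments of $(1-y^2)^{1/2}$ on
$[-1,1]$ are $\pi/2$ and $\pi/8$. Thus $\av{\C\nu}_0=3\pi^2/128$ and
$\av{\C\nu^2}_0=15\pi^2/1024$, and~\eqref{avC} follows.

For the norm, use $\N=1-|\det r|^2-|\det t|^2$. With $\Delta=\det(1-\ii\gamma r_0)$,
Eq.~\eqref{rt} gives
\[
\det t=\frac{k\det t_0}{\Delta},\qquad \det r=\frac{k(1+\det r_0)}{\Delta}-1,\qquad
\frac1\Delta=\sum_{m\ge0}(\ii\gamma)^mh_m(r_0),
\]
where $h_m$ is the trace on the $m$th symmetric power of $\mathbb C^2$ and the series converges
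uniformly. The functions $h_m$ and $h_m\det$, $m\ge0$, are distinct irreducible characters of
$U(2)$, of degree $m+1$. Since $Ur_0$ has the same law as $r_0$, Schur orthogonality in $U$ gives
\[
\overline\N=2k-k^2\sum_{m\ge0}\frac{g^m}{m+1}
\av{\big(1+|\det r_0|^2+|\det t_0|^2\big)\,h_m(r_0^\dagger r_0)} .
\]
The eigenvalues $p,q$ of $r_0^\dagger r_0$ have density $6(p-q)^2$, and
$h_m=(p^{m+1}-q^{m+1})/(p-q)$. The last average is therefore
\[
12\int_0^1\!\!\int_0^1p^{m+1}(p-q)(2-p-q+2pq)\,dq\,dp=8\int_0^1p^{m+1}(2p-1)\,dp
=\frac{8(m+1)}{(m+2)(m+3)} .
\]
So $\overline\N=2k-8k^2\sum_m g^m/[(m+2)(m+3)]$. Summing the series, or collecting powers
of $g$, gives the two forms in~\eqref{avN}.

\subsection{Uniqueness of the stability threshold}

Expanding~\eqref{rho} in $g$ gives, uniformly over the physical region,
\[
\tfrac12\big[\rho(\N,\sigma)+\rho(\N,-\sigma)\big]=1+\tfrac43(25\sigma^2-1-\N)g^2+O(g^3).
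\]
Hence $G(\gamma,\N_0)=G(0,\N_0)+\chi(\N_0)\gamma^4+O(\gamma^6)$, where
\[
\chi(\N_0)=\tfrac43\av{\C\,(25\sigma^2-1-\N)\,\Theta(\N-\N_0)}_0
\]
is the function whose sign is read from a plot in Ref.~\cite{VV}. Clearly $\chi(1)=0$,
and $\chi(0)>0$ by~\eqref{avC}. By~\eqref{joint}, $-\chi'(\N)$ has the sign of the mean
$\mu(\N)$ of $25\sigma^2-1-\N$ at fixed $\N$, taken with weight $s\,\C^2d\C/\sigma$. We use
twice the fact that multiplying a weight by a nondecreasing function cannot lower the mean of
an increasing function.

For $\N\le\frac12$ the weight is $(s/\sigma)\,s\sqrt{1-s^2}\,ds$ on $0<s<1$, and
$s/\sigma=[\N^2+(1-2\N)/s^2]^{-1/2}$ is nondecreasing in $s$. Without this factor the mean of
$s^2$ is $\frac25$. Since $\sigma^2=1-2\N+s^2\N^2$, we get
\[
\mu(\N)\ge24-51\N+10\N^2\ge1 .
\]

For $\frac12\le\N<1$ put $\sigma=(1-\N)y$. The weight is proportional to
$\sqrt{(1-y^2)(y^2+\epsilon)}\,dy$ on $0<y<1$, where $\epsilon=(2\N-1)/(1-\N)^2$ increases with
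$\N$. Lowering $\epsilon$ multiplies the weight by an increasing function of $y$, so
$\av{y^2}$ is nonincreasing in $\N$. Therefore $\mu=25(1-\N)^2\av{y^2}-1-\N$ is strictly
decreasing on this interval, with limit $-2$.

It follows that $\chi$ first decreases strictly from $\chi(0)>0$, and then increases strictly to
$\chi(1)=0$. It has exactly one zero $\N_0^\star$ in $(0,1)$, and is positive before it and
negative after it. This proves the statements about $\gamma=0$. Finally, $G$ is continuous in
$\gamma$, and $0\le G\le\overline\N/\N_0\to0$ as $\gamma\to1$. For $0<\N_0<\N_0^\star$ its
maximum is therefore attained inside $(0,1)$.

\end{document}
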